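# Minimax Theorems and Sharp Approximation Rates for Gap Functions of Vector Quasi-Equilibrium Problems with Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap function of Li, Teo, Yang and Wu for generalized vector quasi-equilibrium problems is a max–min value. Their existence theory exchanges the maximum and the minimum by assuming proper quasi-concavity. We determine what remains of this exchange for a single-valued mapping and a cone given by $m$ linear inequalities, when each of the $m$ criteria is only continuous and quasi-concave–quasi-convex. The minimum is taken first, over $T$ test points. If the maximizing variable lies in the unit ball of a Hilbert space and the criteria are 1-Lipschitz in it, the worst-case error is $(\pi/2+o(1))/\ln T$ for $m=2$, and has exact order $(\log_m T)^{-1/2}$ for $T\geqslant m\geqslant3$. For two criteria, we identify the gap function as a mountain-pass value and find the exact worst-case error for Lipschitz criteria in every normed space. We also show that, for two criteria with bounded quasi-gradients on subsets of the unit ball of $\mathbb R^n$, the gap function can be evaluated within $\varepsilon$ by $(n/\varepsilon)^{O(1/\varepsilon)}$ oracle calls, while $\exp(\Omega(1/\varepsilon))$ calls are necessary in dimension $O(\varepsilon^{-3})$.

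**Key words:** generalized vector quasi-equilibrium problem, gap function, minimax theorem, superreflexivity, oracle complexity

## 1. Introduction

In what follows, $X$, $Z$ and $V$ are real locally convex Hausdorff spaces, and $E\subset X$ and $D\subset Z$ are nonempty compact convex sets. The mappings $K:E\to2^E$ and $Q:E\to2^D$ have nonempty compact convex values, and $F:E\times D\times E\to V$ is single-valued. The ordering cone may move with $x$, but is polyhedral:
$$C(x)=\{v\in V\mid a_i(x)(v)\geqslant0,\ i=1,\dots,m\}.$$
The continuous linear functionals $a_i(x)$ are normalized by $a_i(x)(e(x))=1$, where $e(x)\in\operatorname{int}C(x)$. We call the functions $a_i(x)(F(x,\cdot,\cdot))$ the *criteria* at $x$.

The generalized vector quasi-equilibrium problem asks for $\bar x\in E$ and $\bar z\in Q(\bar x)$ with
$$\text{(GVQEP)}\qquad \bar x\in K(\bar x)\quad\text{and}\quad F(\bar x,\bar z,y)\notin-\operatorname{int}C(\bar x),\quad\forall y\in K(\bar x).$$
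The scalarization function of Chen et al. [5] is here $\xi_e(x,v)=\max_i a_i(x)(v)$. Extending work of Yang and Yao [19], Li et al. [14] introduced
$$g(x)=\max_{z\in Q(x)}\min_{y\in K(x)}\xi_e(x,F(x,z,y)).\tag{1}$$
A point $x\in K(x)$ solves (GVQEP), with a suitable $z$, exactly when $g(x)\geqslant0$. Under their normalization $F(x,z,x)\in-\partial C(x)$, one also has $g(x)\leqslant0$, so $g$ is a gap function.

The existence proof in Ref. [14] first finds a point $x$ at which each $y$ is answered by its own $z$. It then uses the minimax theorem of Ha [9] to obtain one $z$ that answers every $y$. For this step, $F$ is assumed to be properly quasi-concave in $z$. That assumption is severe: an affine mapping satisfies it only if any two of its values are comparable with respect to $C(x)$.

Without such an assumption the exchange fails, as is familiar from Blackwell's work on vector payoffs [3]. For this reason, weak and strong solutions of set-valued vector problems are studied separately (see Ref. [13]). The vector minimax theorems of Ferro [6] and Tanaka [18] compare sets of efficient values and do not give a dual formula for (1). Later work on gap functions includes descent methods [2] and dual representations by linear functionals [10]. We know of no sharp estimate for the failure of the exchange when the criteria are merely quasi-concave–quasi-convex.

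To measure this failure, let the minimizing player move first, but with $T$ test points:
$$G_T(x)=\min_{y_1,\dots,y_T\in K(x)}\ \max_{z\in Q(x)}\ \min_{1\leqslant t\leqslant T}\xi_e(x,F(x,z,y_t)).\tag{2}$$
Clearly $G_1\geqslant G_2\geqslant\dots\geqslant g$. The exchange used in Ref. [14] is the identity $G_1=g$.

Suppose that each criterion is continuous, quasi-concave in $z$ and quasi-convex in $y$. Suppose also that $Q(x)$ lies in the unit ball of a Hilbert space and that the criteria are 1-Lipschitz in $z$. Our main result determines the worst possible value of $G_T(x)-g(x)$ for every number of criteria.

| Criteria | Worst-case value of $G_T-g$ |
|---|---|
| $m=1$ | $0$ (Sion's theorem [17]) |
| $m=2$ | $(\pi/2+o(1))/\ln T$ |
| $m\geqslant3$, $T\geqslant m$ | between $\frac1{14}(\log_mT)^{-1/2}$ and $\sqrt2\,(\log_mT)^{-1/2}$ |

Thus, if any $T$ points $y$ are answered by a common $z$, then a single $z$ answers all of them up to the stated error, whatever the dimension.

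Two criteria behave differently from three because they obey exact minimax theorems along paths and finite chains. These theorems yield the exact worst-case error in every normed space and a characterization of superreflexivity. They also give nearly matching exponential bounds, in dimensions polynomial in the inverse accuracy and at least of cubic order, for the cost of evaluating (1) from bounded quasi-gradients.

Section 2 collects definitions and known tools. Section 3 proves the minimax theorems, and Section 4 the approximation rates. Section 5 treats the evaluation of the gap function.

## 2. Preliminary Results

From now on $x$ is fixed and omitted. We write $Q$, $K$, $g$ and $G_T$, and set
$$f_i(z,y)=a_i(x)(F(x,z,y)),\qquad\phi(z,y)=\max_{1\leqslant i\leqslant m}f_i(z,y).$$
Any $m$ functions on $Q\times K$ arise in this way, with $V=\mathbb R^m$ and $C(x)=\mathbb R^m_+$.

DEFINITION 2.1. *A function $f:Q\times K\to\mathbb R$ is a Sion function if it is continuous, $f(\cdot,y)$ is quasi-concave for each $y$, and $f(z,\cdot)$ is quasi-convex for each $z$.*

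We assume throughout that $f_1,\dots,f_m$ are Sion functions. In the present setting, this follows from the hypotheses of Theorem 4.1 in Ref. [14].

DEFINITION 2.2. *Let $\Delta_m(T)$ be the supremum of $G_T-g$ over all such data with $m$ criteria for which $Q$ lies in the closed unit ball of a Hilbert space and every $f_i(\cdot,y)$ is 1-Lipschitz.*

DEFINITION 2.3. *The separation of a sequence $z_0,\dots,z_T$ in a normed space is*
$$\min_{1\leqslant j\leqslant T}\operatorname{dist}\big(\operatorname{co}\{z_0,\dots,z_{j-1}\},\operatorname{co}\{z_j,\dots,z_T\}\big).$$
*For a bounded set $A$, let $J_T(A)$ be the supremum of the separations of such sequences in $A$.*

We use Sion's theorem in the form of an alternative.

THEOREM 2.1 (Sion [17]). *Let $f$ be a Sion function and $\alpha\in\mathbb R$. Let $A\subset Q$ be compact and convex, and let $B\subset K$ be convex, with $A$ and $B$ not both empty. Then exactly one of the following holds:*

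(i) *some $z\in A$ satisfies $f(z,y)\geqslant\alpha$ for all $y\in B$;*

(ii) *some $y\in B$ satisfies $f(z,y)<\alpha$ for all $z\in A$.*

THEOREM 2.2 (Browder [4]). *Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $\Gamma:A\to2^A$ has nonempty convex values and that $\{u\mid w\in\Gamma(u)\}$ is open in $A$ for every $w$. Then $\Gamma$ has a fixed point.*

THEOREM 2.3 (James [11]). *A Banach space with closed unit ball $A$ is superreflexive if and only if $J_T(A)\to0$ as $T\to\infty$.*

Let $\mathbb B$ and $\mathbb B_n$ be the closed unit balls of $\ell_2$ and of Euclidean $\mathbb R^n$. The next lemma is a variant of the computation of the optimal margin of half-intervals by Forster et al. [7]. We give a proof because our separating hyperplanes need not contain the origin.

LEMMA 2.1. *We have $J_T(\mathbb B)=(\pi+o(1))/\ln T$. Moreover, there are absolute constants $c_1,c_2>0$ such that $J_T(\mathbb B_n)\geqslant c_1/\ln T$ whenever $T\geqslant2$ and $n\geqslant c_2\ln^3T$.*

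*Proof.* Put $N=T+1$, and let $z_0,\dots,z_T\in\mathbb B$ have separation $\gamma$. Set $z_l=0$ for all other integers $l$. For an integer $R$ with $2\leqslant R\leqslant N/2$, define
$$b_s=\frac1{2s-1}-\frac1{2R},\qquad w_j=\sum_{s=1}^Rb_s(z_{j+s-1}-z_{j-s}).$$
The $b_s$ are positive, and their sum is at least $\frac12\ln R$. Hence $\|w_j\|\geqslant\frac12\gamma\ln R$ for $R\leqslant j\leqslant N-R$.

The Fourier multiplier of the convolution $(z_j)\mapsto(w_j)$ has modulus $2|\sum_sb_s\sin((2s-1)\theta/2)|$. The sum is a Fejér mean of a square wave of height $\pi/4$, so this modulus is at most $\pi/2$. Parseval's identity gives
$$(N-2R+1)\big(\tfrac12\gamma\ln R\big)^2\leqslant(\pi/2)^2N.$$
Taking $R=\lfloor N/\ln N\rfloor$ proves the upper bound.

For the lower bound, let $\theta_p=(2p-1)\pi/(2N)$ for $1\leqslant p\leqslant N$, and put
$$\Lambda=\frac1N\sum_{p=1}^N\frac1{\sin\theta_p}=\frac2\pi\ln N+O(1),\qquad r_p=(N\Lambda\sin\theta_p)^{-1/2}.$$
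In $\mathbb C^N$, viewed as a real Hilbert space, take the unit vectors
$$v_l=\big(r_pe^{\mathrm i(2l+1)\theta_p}\big)_p\quad(0\leqslant l\leqslant T),\qquad u_j=\big(\mathrm i\,r_pe^{2\mathrm ij\theta_p}\big)_p\quad(1\leqslant j\leqslant T).$$
For $d\geqslant0$ we have $\sin((2d+1)\theta)/\sin\theta=1+2\sum_{q=1}^d\cos2q\theta$. Also $\sum_p\cos2q\theta_p=0$ for $1\leqslant q<N$. Therefore
$$\langle v_l,u_j\rangle=\frac1{N\Lambda}\sum_p\frac{\sin((2(l-j)+1)\theta_p)}{\sin\theta_p}=\begin{cases}1/\Lambda,&l\geqslant j,\\-1/\Lambda,&l<j.\end{cases}$$
So $v_0,\dots,v_T$ has separation at least $2/\Lambda=(\pi+o(1))/\ln T$.

Finally, apply the Johnson–Lindenstrauss lemma [12] to the points $0,\pm v_l,\pm u_j$. It gives a linear map into dimension $O(\Lambda^2\ln N)$ that preserves their squared distances within factors $1\pm1/(2\Lambda)$. By polarization, the inner products above change by at most $1/(2\Lambda)$. After division by $\sqrt{3/2}$, all images lie in the unit ball, and the images of the $v_l$ have separation at least $2/(3\Lambda)$. □

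## 3. Minimax Theorems for the Gap Function

For any number of criteria, the maximum and the minimum in (1) can be exchanged once $K$ has been divided among the criteria.

THEOREM 3.1. *We have*
$$g=\max_{(K_1,\dots,K_m)}\ \inf_{y\in K}\ \max_{z\in Q}\ \min_{i:\,y\in K_i}f_i(z,y),\tag{3}$$
*where $(K_1,\dots,K_m)$ ranges over the covers of $K$ by closed, possibly empty, subsets.*

*Proof.* If $\bar z$ attains the maximum in (1), the cover $K_i=\{y\mid f_i(\bar z,y)\geqslant g\}$ has value at least $g$.

Suppose that some cover has value greater than a number $\beta>g$. Set
$$\Gamma(y)=\{z\in Q\mid f_i(z,y)>\beta\text{ whenever }y\in K_i\},\qquad\Sigma(z)=\{y\in K\mid\phi(z,y)<\beta\}.$$
These sets are nonempty and convex. A point sufficiently near $y$ belongs only to sets $K_i$ that contain $y$. Together with continuity, this shows that $(z,y)\mapsto\Gamma(y)\times\Sigma(z)$ satisfies the hypotheses of Theorem 2.2. At a fixed point we would have both $\phi(z,y)>\beta$ and $\phi(z,y)<\beta$. □

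In the rest of this section, $m=2$. Define the continuous functions
$$\psi_i(y)=\max_{z\in Q}f_i(z,y),\qquad\psi(y)=\max_{z\in Q}\min\{f_1(z,y),f_2(z,y)\}.$$
Each is the value of a quasi-concave maximization problem. We show that $g$ is a mountain-pass value of $\psi$.

THEOREM 3.2. *Suppose that $m=2$. Then*
$$g=\inf_\sigma\ \max\Big\{\psi_1(\sigma(0)),\ \max_{0\leqslant s\leqslant1}\psi(\sigma(s)),\ \psi_2(\sigma(1))\Big\},\tag{4}$$
*where $\sigma$ ranges over the continuous paths $[0,1]\to K$.*

*Proof.* Suppose that a path $\sigma$ has value less than $\beta$. For each $z$, the two sets $\{s\mid f_i(z,\sigma(s))<\beta\}$ are nonempty and open, and they cover $[0,1]$. Hence they meet, which gives $g<\beta$.

Conversely, suppose that no path has value less than $\beta$. Set $O=\{\psi<\beta\}$ and $O_i=\{\psi_i<\beta\}\subset O$. Since $K$ is locally path-connected, the path components of $O$ are open in $K$. Let $U$ be the union of the components that meet $O_1$. Then $U\cap O_2=\emptyset$.

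Consider the closed cover $K_1=K\setminus U$, $K_2=K\setminus(O\setminus U)$.

- If $y$ lies only in $K_1$, then $y\notin O_1$, so $\psi_1(y)\geqslant\beta$.
- If $y$ lies only in $K_2$, then $y\in U$, so $\psi_2(y)\geqslant\beta$.
- If $y$ lies in both, then $y\notin O$, so $\psi(y)\geqslant\beta$.

Theorem 3.1 now gives $g\geqslant\beta$. □

We next give a finite counterpart of (4). Set
$$L_T=\min_{y_1,\dots,y_T\in K}\max\Big\{\psi_1(y_1),\ \max_{1\leqslant t<T}\max_{z\in Q}\min\{f_2(z,y_t),f_1(z,y_{t+1})\},\ \psi_2(y_T)\Big\},$$
with the middle term omitted if $T=1$. Thus $L_T<\alpha$ means that there are $y_1,\dots,y_T$ such that, for every $z\in Q$,
$$f_1(z,y_1)<\alpha,\qquad\min\{f_2(z,y_t),f_1(z,y_{t+1})\}<\alpha\quad(1\leqslant t<T),\qquad f_2(z,y_T)<\alpha.\tag{5}$$
Call $z_0,\dots,z_T\in Q$ an *$\alpha$-chain* if
$$\max\{f_1(z_{t-1},y),f_2(z_t,y)\}\geqslant\alpha,\quad\forall y\in K,\ 1\leqslant t\leqslant T.\tag{6}$$

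THEOREM 3.3. *Suppose that $m=2$. Then, for every $T\geqslant1$,*
$$g\leqslant G_T\leqslant L_T=\max_{z_0,\dots,z_T\in Q}\ \min_{1\leqslant t\leqslant T}\ \min_{y\in K}\max\{f_1(z_{t-1},y),f_2(z_t,y)\}.$$

*Proof.* Assume (5). Given $z$, take the first $t$ with $f_2(z,y_t)<\alpha$. Then $f_1(z,y_t)<\alpha$ as well. This proves $G_T\leqslant L_T$.

It remains to show that, for each $\alpha$, exactly one of the systems (5) and (6) is solvable. If both were, we would obtain successively
$$f_1(z_0,y_1)<\alpha,\quad f_2(z_1,y_1)\geqslant\alpha,\quad f_1(z_1,y_2)<\alpha,\quad\dots,\quad f_2(z_T,y_T)\geqslant\alpha,$$
contrary to (5).

To see that one of them is solvable, set $W_0=Q$ and
$$U_t=\{y\in K\mid f_1(z,y)<\alpha,\ \forall z\in W_{t-1}\},\qquad W_t=\{z\in Q\mid f_2(z,y)\geqslant\alpha,\ \forall y\in U_t\}.$$
By induction, the $U_t$ are convex and increasing, and the $W_t$ are compact, convex and decreasing.

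(a) Suppose that $W_T\neq\emptyset$, and choose $z_T\in W_T$. Given $z_t\in W_t$, the convex set $B=\{y\mid f_2(z_t,y)<\alpha\}$ is disjoint from $U_t$. Theorem 2.1, applied to $f_1$, $W_{t-1}$ and $B$, gives $z_{t-1}\in W_{t-1}$ with $f_1(z_{t-1},\cdot)\geqslant\alpha$ on $B$. This constructs an $\alpha$-chain.

(b) Suppose that $W_T=\emptyset$. Then $U_1\neq\emptyset$, since otherwise every $W_t$ equals $Q$. Hence all $U_t$ are nonempty. Start with $A_T=Q$. Given a compact convex set $A_t$ disjoint from $W_t$, apply Theorem 2.1 to $f_2$, $A_t$ and $U_t$. It gives $y_t\in U_t$ with $f_2(\cdot,y_t)<\alpha$ on $A_t$. The compact convex set
$$A_{t-1}=\{z\in Q\mid f_1(z,y_t)\geqslant\alpha\}$$
is disjoint from $W_{t-1}$, so the construction continues. It ends with $A_0=\emptyset$, and the points $y_t$ satisfy (5). □

The following lemma connects Theorems 3.2 and 3.3. It shows that a chain above the level $g$ can be separated at every position.

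LEMMA 3.1. *Suppose that $m=2$, $g<\beta<\alpha$, and $z_0,\dots,z_T$ is an $\alpha$-chain. Then, for each $j\in\{1,\dots,T\}$, there is $y\in K$ with $\psi(y)<\beta$ and*
$$f_1(\cdot,y)\geqslant\alpha\ \text{ on }\operatorname{co}\{z_0,\dots,z_{j-1}\},\qquad f_2(\cdot,y)\geqslant\alpha\ \text{ on }\operatorname{co}\{z_j,\dots,z_T\}.$$

*Proof.* Take a path $\sigma$ of value less than $\beta$ in (4). By (6), the closed sets
$$\{s\mid f_1(z_{j-1},\sigma(s))\geqslant\alpha\},\qquad\{s\mid f_2(z_j,\sigma(s))\geqslant\alpha\}$$
cover $[0,1]$. The first misses $0$ and the second misses $1$. Hence both are nonempty, and they have a common point $s$. Put $y=\sigma(s)$.

Since $\psi(y)<\alpha$, no $z$ satisfies both $f_1(z,y)\geqslant\alpha$ and $f_2(z,y)\geqslant\alpha$. Thus $f_2(z_t,y)\geqslant\alpha$ forces $f_1(z_t,y)<\alpha$, and then (6) gives $f_2(z_{t+1},y)\geqslant\alpha$. Likewise, $f_1(z_t,y)\geqslant\alpha$ forces $f_1(z_{t-1},y)\geqslant\alpha$. Propagating from $z_j$ and from $z_{j-1}$ proves the inequalities at the points $z_t$. Quasi-concavity extends them to the convex hulls. □

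COROLLARY 3.1. *Suppose that $m=2$. Then $L_T\to g$. In particular, a point $x\in K(x)$ fails to solve (GVQEP) if and only if (5) is solvable with $\alpha=0$ for some $T$.*

*Proof.* Let $g<\beta<\alpha$, and take an $\alpha$-chain. For $t<j$, Lemma 3.1 gives a point $y$ with $f_2(z_t,y)<\beta$ and $f_2(z_j,y)\geqslant\alpha$. Hence the functions $f_2(z_t,\cdot)$ are pairwise more than $\alpha-\beta$ apart in the uniform norm.

The family $\{f_2(z,\cdot)\mid z\in Q\}$ is compact in that norm, so the lengths of $\alpha$-chains are bounded. By Theorem 3.3, $L_T<\alpha$ for all large $T$. □

*Remark* 3.1. We have $L_1=G_1$. Under the hypotheses of Theorem 4.1 in Ref. [14], $\phi$ is itself a Sion function and $L_1=g$. Theorems 3.1–3.3 describe what replaces this identity when proper quasi-concavity is dropped. The use of connectedness is familiar from proofs of the scalar minimax theorem; see Ref. [20].

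## 4. Sharp Approximation Rates

We begin with two criteria, where the worst-case error can be found exactly.

THEOREM 4.1. *Suppose that the following conditions hold:*

(i) *$m=2$, and $Q$ is a compact convex subset of a normed space;*

(ii) *$f_1(\cdot,y)$ and $f_2(\cdot,y)$ are $M$-Lipschitz for every $y\in K$.*

*Then*
$$0\leqslant G_T-g\leqslant L_T-g\leqslant\frac M2J_T(Q).\tag{7}$$
*For every such $Q$ and every $T$, there are Sion functions on $Q\times Q$, $M$-Lipschitz in each variable, with $G_T-g=\frac M2J_T(Q)$.*

*Proof.* Put $\alpha=L_T$. We may assume that $\alpha>g$. Take $\beta\in(g,\alpha)$ and an $\alpha$-chain, which exists by Theorem 3.3. For some $j$, there are
$$a\in\operatorname{co}\{z_0,\dots,z_{j-1}\},\qquad b\in\operatorname{co}\{z_j,\dots,z_T\},\qquad\|a-b\|\leqslant J_T(Q).$$
Let $y$ be given by Lemma 3.1. Both criteria are at least $\alpha-\frac M2\|a-b\|$ at $((a+b)/2,y)$. Therefore
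$$\alpha-\frac M2J_T(Q)\leqslant\psi(y)<\beta.$$
Letting $\beta\downarrow g$ proves (7).

For sharpness, it suffices to take $M=1$. Choose $v_0,\dots,v_T\in Q$ with separation $4r=J_T(Q)$, which we may assume positive. Set
$$P_k=\operatorname{co}\{v_k,\dots,v_T\},\qquad S_k=\operatorname{co}\{v_0,\dots,v_k\},\qquad P_{T+1}=S_{-1}=\emptyset.$$
With the convention $\operatorname{dist}(\cdot,\emptyset)=+\infty$, define
$$\begin{aligned}f_1(z,y)&=\min_{0\leqslant k\leqslant T}\max\{r-\operatorname{dist}(z,P_{k+1}),\ \operatorname{dist}(y,P_k)-r\},\\ f_2(z,y)&=\min_{0\leqslant k\leqslant T}\max\{r-\operatorname{dist}(z,S_{k-1}),\ \operatorname{dist}(y,S_k)-r\}.\end{aligned}\tag{8}$$
These functions are 1-Lipschitz in each variable. In $z$, each is a minimum of quasi-concave functions. In $y$, each sublevel set is a union of nested convex sets. So both are Sion functions.

Given $z$, let $k$ be the largest positive index with $\operatorname{dist}(z,P_k)<2r$, or let $k=0$ if there is none. Then $z$ has distance at least $2r$ from both $P_{k+1}$ and $S_{k-1}$. Hence $\phi(z,v_k)\leqslant-r$, and $g\leqslant-r$.

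On the other hand, (8) gives
$$f_1(v_k,y)\geqslant\min\{r,\operatorname{dist}(y,P_k)-r\},\qquad f_2(v_k,y)\geqslant\min\{r,\operatorname{dist}(y,S_k)-r\}.$$
Thus $\phi(v_k,y)<r$ requires $y$ to have distance less than $2r$ from both $P_k$ and $S_k$. For a given $y$, this holds for at most one $k$. So, for any $T$ test points, some $v_k$ has value at least $r$ against all of them. Hence $G_T\geqslant r$, and equality holds in (7). □

Lemma 2.1 and Theorem 2.3 now give the following consequences.

COROLLARY 4.1. *The following statements hold.*

(i) *$\Delta_2(T)=\frac12J_T(\mathbb B)=(\pi/2+o(1))/\ln T$.*

(ii) *A Banach space is superreflexive if and only if $G_T-g\to0$ uniformly over all problems with two criteria for which $Q$ lies in its unit ball and both criteria are 1-Lipschitz in $z$.*

A third criterion changes the order of the error.

THEOREM 4.2. *Suppose that $T\geqslant m\geqslant3$. Then*
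$$\frac1{14\sqrt{\log_mT}}\leqslant\Delta_m(T)\leqslant\frac{\sqrt2}{\sqrt{\log_mT}}.$$
*The lower bound already holds for criteria that are affine in $z$ and linear-fractional in $y$.*

*Proof.* We prove the upper bound first, and then construct an example.

(1) *Upper bound.* Let $k=\lfloor\log_mT\rfloor$ and $\varepsilon>k^{-1/2}$. We build a tree of compact convex sets with root $Q$. For a nonempty node $A$, let $a$ be its point of least norm, and choose $y_A\in K$ with $\phi(a,y_A)\leqslant g$. The children of $A$ are
$$A_i=\{z\in A\mid f_i(z,y_A)\geqslant g+\varepsilon\},\qquad i=1,\dots,m.$$
Every $z\in A_i$ satisfies
$$\|z\|^2\geqslant\|a\|^2+\|z-a\|^2\geqslant\|a\|^2+\varepsilon^2.$$
Hence all nodes at depth $k$ are empty, and at most $1+m+\dots+m^{k-1}\leqslant T$ points $y_A$ are chosen.

A point $z$ with $\phi(z,y_A)\geqslant g+\varepsilon$ for all $A$ would lie in a node at depth $k$. Therefore $G_T<g+\varepsilon$. Letting $\varepsilon\downarrow k^{-1/2}$ and using $k\geqslant\frac12\log_mT$ proves the upper bound.

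(2) *Construction of the example.* Put $b=m-1$ and $d=\lfloor\log_bT\rfloor+1$, so that $b^d>T$. Consider the tree of words of length at most $d$ over $\{1,\dots,b\}$. Number its leaves $1,\dots,b^d$ lexicographically, and identify each word with the interval of leaves below it.

For a probability measure $\mu$ on the leaves, set
$$z(\mu)=d^{-1/2}\big(\mu(v)\big)_{1\leqslant|v|\leqslant d}.$$
This map is affine and injective. Its range $Q$ lies in a Euclidean unit ball.

Give the digit $c$ the colour $c$ if $c<b$, and give the digit $b$ the colour $1$. Below each word $v$ with $|v|<d$, define two *blocks*: the union of its children $1,\dots,b-1$, and the union of its children $2,\dots,b$. A block $I$ is an interval. For each $i\in\{1,\dots,m-2\}$, it contains exactly one child $I_i$ of $v$ whose last digit has colour $i$.

Let $\mathcal A$ be the disjoint union of the set of blocks and the set of leaves. For a block $I$ and a leaf $l$, define affine functions on $Q$ by
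$$\begin{aligned}h_i^I&=\mu(I_i)-\tfrac56&&(1\leqslant i\leqslant m-2),\\ h_{m-1}^I=h_m^I&=\tfrac16-\mu(I),\\ h_i^l&=\tfrac16-\mu(l)&&(1\leqslant i\leqslant m).\end{aligned}$$
They have absolute value at most $5/6$. They are also $\sqrt{2d}$-Lipschitz in $z$, because a block is a word with one child removed.

For a word $v=(v_1,\dots,v_{|v|})$ and $i\leqslant m-2$, put
$$\tau_i(v)=\sum_{j:\ v_j\text{ has colour }i}2^{d-j}.$$
For a block $I$ below $v$, put $\tau_i(I)=\tau_i(v)$ for these $i$. With $\kappa=2^{d+1}$, complete the definitions by
$$\tau_{m-1}(l)=\kappa l,\quad\tau_m(l)=-\kappa l,\quad\tau_{m-1}(I)=\kappa(\max I+\tfrac12),\quad\tau_m(I)=-\kappa(\min I-\tfrac12).$$
Let $K$ be the simplex of probability vectors on $\mathcal A$, let $\rho=6m$, and set
$$f_i(z,y)=\frac1{\sqrt{2d}}\,\frac{\sum_{a\in\mathcal A}y_a\rho^{-\tau_i(a)}h_i^a(z)}{\sum_{a\in\mathcal A}y_a\rho^{-\tau_i(a)}}.\tag{9}$$
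Each $f_i$ is affine and 1-Lipschitz in $z$, and linear-fractional in $y$ with positive denominator. In particular, it is a Sion function.

(3) *We have $g\leqslant-1/(6\sqrt{2d})$.* Given $\mu$, take a longest word $v$ with $\mu(v)>2/3$. If $v$ is a leaf, all $h_i^v$ are at most $-1/2$.

Otherwise, every child of $v$ has mass at most $2/3$. The two blocks below $v$ cover it, so one of them, say $I$, has mass greater than $1/3$. Then all $h_i^I$ are at most $-1/6$. In either case, the corresponding vertex of $K$ gives the claimed bound.

(4) *We have $G_T\geqslant0$.* Let $z^k\in Q$ correspond to the unit mass at the leaf $k$, and put
$$M_{ka}=\sum_{i=1}^m\rho^{\tau_i(k)-\tau_i(a)}h_i^a(z^k).$$
Consider a block $I$ below $v$. We claim that one exponent in $M_{kI}$ exceeds all the others by at least $1$, and that its coefficient is $1/6$.

If $k\in I_i$, the $i$th exponent is at least $2^{d-|v|-1}$. The other exponents with index at most $m-2$ are at most $2^{d-|v|-1}-1$, and the last two are negative.

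If $k\notin I$, one of the last two exponents is at least $2^d$ and the other is negative. The remaining exponents are at most $2^d-1$.

In both cases the dominant coefficient is $1/6$, which proves the claim. Since $\rho>5(m-1)$, it follows that $M_{kI}>0$.

For a leaf $l\neq k$, all coefficients are $1/6$ and one exponent is at least $1$. Hence $M_{kl}\geqslant\rho/6=m$. Also $M_{kk}\geqslant-m$.

Now suppose that $\phi(z^k,y)<0$. Multiply the $i$th numerator in (9) by $\rho^{\tau_i(k)}$ and sum over $i$. This gives $\sum_ay_aM_{ka}<0$. Therefore $y_k$ exceeds the total weight of all the other leaves, which can happen for at most one $k$. Since there are more than $T$ leaves, $G_T\geqslant0$.

Finally, $d\leqslant1+\log_{m-1}T\leqslant2.6\log_mT$, so
$$G_T-g\geqslant\frac1{6\sqrt{2d}}\geqslant\frac1{14\sqrt{\log_mT}}.\qquad\square$$

*Remark* 4.1. Step (1) uses the least-norm increment familiar from dimension-free Helly theorems (see Ref. [1]), and needs no quasi-convexity in $y$. Thus quasi-convexity in $y$ improves the order of the error for one or two criteria, and for no larger number.

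*Remark* 4.2. Imposing the normalization of Ref. [14] at the point $x$ does not change $\Delta_m(T)$. Given an example, replace $K$ by $K\times[0,G_T-g]$ and $f_i$ by
$$\max\big\{\min\{f_i(z,y)-G_T,\,0\},\ -s\big\}.$$
These are Sion functions with the same Lipschitz bound in $z$ and the same error. They vanish when $s=0$, so any point $(y,0)$ can serve as $x$.

*Remark* 4.3. The upper bounds apply, in particular, when $F$ is $C(x)$-convex in $y$, as in Ref. [14]. Our extremal examples are only quasi-convex in $y$. We do not determine whether convexity in $y$ permits faster rates.

## 5. Evaluation of the Gap Function for Two Criteria

In this section, $m=2$ and $Q,K\subset\mathbb B_n$. We write $t_+=\max\{t,0\}$.

DEFINITION 5.1. *A $\delta$-oracle for $f$, called at $(z,y)\in Q\times K$, returns $v\in\mathbb R$ and $p,q\in\mathbb B_n$ such that*
$$\begin{aligned}f(z',y)&\leqslant v+\delta+\langle p,z'-z\rangle_+,&&\forall z'\in Q,\\ f(z,y')&\geqslant v-\delta-\langle q,y'-y\rangle_+,&&\forall y'\in K.\end{aligned}$$

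A 0-oracle returns the value together with quasi-gradients in the sense of Plastria [15]. It exists, for example, if $f$ is a Sion function on $\mathbb R^n\times\mathbb R^n$ that is 1-Lipschitz in each variable: one takes unit normals to the strict level sets, or zero if these sets are empty. We count only calls to 0-oracles for $f_1$ and $f_2$.

The first lemma is the classical centre-of-gravity method.

LEMMA 5.1. *Let $A\subset\mathbb B_n$ be nonempty, compact and convex, and let $0<\delta<1$. Suppose that, at any $a\in A$, a routine returns $v(a)$ and $p(a)\in\mathbb B_n$ with*
$$h(u)\leqslant v(a)+\delta+\langle p(a),u-a\rangle_+,\quad\forall u\in A.$$
*Then at most $\nu(\delta)=1+3n\ln(3/\delta)$ calls suffice to find a called point $a$ with $\sup_Ah\leqslant v(a)+2\delta$.*

*Proof.* Start with $A_0=A$. While $A_t\neq\emptyset$, let $c_t$ be the centroid of $A_t+\frac\delta2\mathbb B_n$. Call the routine at a point $a_t\in A_t$ within $\delta/2$ of $c_t$, and set
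$$A_{t+1}=\{u\in A_t\mid\langle p(a_t),u-a_t\rangle\geqslant\delta\}.$$
If $A_{t+1}\neq\emptyset$, then $A_{t+1}+\frac\delta2\mathbb B_n$ lies in a half-space whose boundary contains $c_t$. By Grünbaum's inequality [8], its volume is at most $1-1/\mathrm e$ times the preceding volume. The total volume ratio cannot exceed $(3/\delta)^n$, which bounds the number of calls.

Every $u\in A$ is removed at some step $t$, and then $h(u)\leqslant v(a_t)+2\delta$. Choose the called point with the largest reported value. □

To reach chains of exponential length, we use repeated doubling, in the manner of Savitch's reachability argument [16]. Set $H_0=f_1$ and
$$H_{k+1}(z,y)=\min_{y'\in K}\max\Big\{H_k(z,y'),\ \max_{z'\in Q}\min\{f_2(z',y'),H_k(z',y)\}\Big\}.\tag{10}$$

LEMMA 5.2. *Each $H_k$ is a Sion function, and*
$$H_{k+1}(z,y)=\max_{z'\in Q}\min\Big\{H_k(z',y),\ \min_{y'\in K}\max\{f_2(z',y'),H_k(z,y')\}\Big\}.\tag{11}$$
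*Moreover, the number $\omega_k=\min_y\max\{\max_zH_k(z,y),\psi_2(y)\}$ satisfies $g\leqslant\omega_k\leqslant L_{2^k}$.*

*Proof.* Assume that $H_k$ is a Sion function, and fix $z$, $y$ and $\alpha$. The sets
$$A=\{z'\mid H_k(z',y)\geqslant\alpha\},\qquad B=\{y'\mid H_k(z,y')<\alpha\}$$
are not both empty, since $z\in A$ or $y\in B$. Apply Theorem 2.1 to $f_2$, $A$ and $B$. Alternative (i) says that the right side of (11) is at least $\alpha$. Alternative (ii) says that the right side of (10) is less than $\alpha$. Hence the two expressions agree. Formula (10) gives continuity and quasi-concavity in $z$, and (11) gives quasi-convexity in $y$.

Let $\bar z$ attain the maximum in (1). Taking $z'=\bar z$ in (11) shows inductively that
$$\max\{H_k(\bar z,y),f_2(\bar z,y)\}\geqslant g,\quad\forall y\in K.$$
Thus $\omega_k\geqslant g$.

Finally, assume (5) with $T=2^k$. We claim that, whenever $s+2^j-1\leqslant T$,
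$$f_1(z,y_s)<\alpha\quad\Longrightarrow\quad H_j(z,y_{s+2^j-1})<\alpha.$$
This is clear for $j=0$. To pass from $j$ to $j+1$, take $y'=y_{s+2^j-1}$ in (10). Then $H_j(z,y')<\alpha$. If $f_2(z',y')\geqslant\alpha$, then (5) gives $f_1(z',y_{s+2^j})<\alpha$, and so $H_j(z',y_{s+2^{j+1}-1})<\alpha$. This proves the claim.

Taking $s=1$, $j=k$ and $y=y_T$ gives $\omega_k<\alpha$. □

LEMMA 5.3. *Let $0<\delta<1$. A $4\delta$-oracle for $H_{k+1}$ can be implemented with at most $6\nu(\delta)^2$ calls to $\delta$-oracles for $H_k$ and $f_2$.*

*Proof.* Fix $(z,y)$. Write $\theta(y')$ for the inner maximum over $z'$ in (10), and set $\chi(y')=\max\{H_k(z,y'),\theta(y')\}$.

For a given $y'$, apply Lemma 5.1 to $\min\{f_2(\cdot,y'),H_k(\cdot,y)\}$. At each point, use the smaller of the two reported values and its vector $p$. We obtain a called point $z'$ and a value $w$. With $q$ taken from the call to $f_2$ at $(z',y')$, we have
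$$\theta(y')\leqslant w+2\delta,\qquad\theta(y'')\geqslant w-\delta-\langle q,y''-y'\rangle_+,\quad\forall y''\in K.$$

Also call $H_k$ at $(z,y')$. The larger of its reported value and $w$, together with the corresponding vector $q$, supplies the routine of Lemma 5.1 for $-\chi$, after a change of sign of the value. That lemma gives a point $\bar y$ and a number $u$ such that
$$H_{k+1}(z,y)\geqslant u-2\delta,\qquad H_{k+1}(z'',y)\leqslant u+2\delta+\langle p,z''-z\rangle_+,\quad\forall z''\in Q.$$
Here $p$ comes from the call to $H_k$ at $(z,\bar y)$, and the second inequality follows by using $\bar y$ in (10).

The symmetric procedure for (11) gives $u'$ and $q'$ with
$$H_{k+1}(z,y)\leqslant u'+2\delta,\qquad H_{k+1}(z,y'')\geqslant u'-2\delta-\langle q',y''-y\rangle_+,\quad\forall y''\in K.$$
In particular, $u'\geqslant u-4\delta$. Hence $(u-2\delta,p,q')$ is a valid answer of a $4\delta$-oracle. The number of calls is at most $2\nu(\delta)(2\nu(\delta)+1)$. □

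THEOREM 5.1. *There are absolute constants $c,c',\varepsilon_0>0$ such that the following statements hold for $0<\varepsilon\leqslant\varepsilon_0$.*

(i) *Let $f_1$ and $f_2$ be Sion functions on $Q\times K$, where $Q,K\subset\mathbb B_n$, given by 0-oracles. A deterministic algorithm evaluates $g$ within $\varepsilon$ using at most $(n/\varepsilon)^{c/\varepsilon}$ calls.*

(ii) *Suppose that $n\geqslant c\varepsilon^{-3}$ and $Q=K=\mathbb B_n$. Any randomized algorithm that evaluates $g$ within $\varepsilon$ with probability at least $2/3$, for all such functions and oracles, needs at least $\exp(c'/\varepsilon)$ calls in the worst case.*

*Proof.* (i) The existence of the 0-oracles implies that both criteria are 1-Lipschitz in $z$. By Theorem 4.1 and Lemmas 2.1 and 5.2, we can choose $k=O(1/\varepsilon)$ with $0\leqslant\omega_k-g\leqslant\varepsilon/2$.

Put $\delta_0=\varepsilon4^{-k-1}$ and $\nu=\nu(\delta_0)=O(n/\varepsilon)$. Applying Lemma 5.3 repeatedly gives an $(\varepsilon/4)$-oracle for $H_k$ at a cost of at most $(6\nu^2)^k$ calls.

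For a given $y$, apply Lemma 5.1 with $\delta=\varepsilon/4$ to $H_k(\cdot,y)$ and to $f_2(\cdot,y)$. As in Lemma 5.3, the larger reported value and its vector $q$ allow one more application of Lemma 5.1 in $y$. This evaluates $\omega_k$ within $\varepsilon/2$. The total cost is at most $(6\nu^2)^{k+1}=(n/\varepsilon)^{O(1/\varepsilon)}$.

(ii) By Lemma 2.1, there are $v_0,\dots,v_T\in\mathbb B_n$ with separation $4r>4\varepsilon$ and $T=\exp(\Omega(1/\varepsilon))$. The functions (8) are defined on the whole space and have $g\leqslant-r$.

Let $f_1^k$ be obtained from $f_1$ by deleting the $k$th term of its minimum. It is again a Sion function, 1-Lipschitz in each variable. We have
$$f_1^k(v_k,y)\geqslant\min\{r,\operatorname{dist}(y,P_{k+1})-r\},\qquad f_2(v_k,y)\geqslant\min\{r,\operatorname{dist}(y,S_k)-r\}.$$
One of these distances is at least $2r$. Hence the pair $(f_1^k,f_2)$ has $g\geqslant r$.

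Define an oracle for $f_1$ as follows. At $(z,y)$, choose an index $j$ attaining the minimum in (8). Return the value, a vector $p$ valid for the $j$th term, and a vector $q$ valid for $f_1$.

For $k\neq j$, the function $f_1^k$ lies between $f_1$ and the $j$th term. So the same answer is valid for $f_1^k$, and we let its oracle return that answer. Each call therefore distinguishes $f_1$ from at most one $f_1^k$.

Suppose that an algorithm makes at most $(T+1)/4$ calls. For some $k$, its runs on $(f_1,f_2)$ and $(f_1^k,f_2)$, with the same random choices, differ with probability at most $1/4$. It cannot then return the correct sign with probability at least $2/3$ on both. □

*Remark* 5.1. For dimensions polynomial in $1/\varepsilon$ and at least $c\varepsilon^{-3}$, Theorem 5.1 determines the logarithm of the optimal number of calls up to a factor $O(\ln(1/\varepsilon))$. In particular, the gap function of Ref. [14] cannot be evaluated with polynomially many calls on this class, even with two criteria. Part (i) concerns the value $g$ and does not produce a maximizing $z$. We do not determine the oracle complexity for $m\geqslant3$, because the examples (9) have no uniform Lipschitz bound in $y$.
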